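# Valid RoPE from One Limit: A Short Proof and a Corrected Period Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu et al. characterize the $N$-dimensional Rotary Position Embeddings (RoPE) that are relative and reversible by four conditions. The generators must be skew-symmetric, commuting and linearly independent, and each coordinate must stay within one period of its generator. However, this statement is false as printed: for $N\ge 2$, all four conditions can hold while diagonally adjacent positions receive the same rotation. We show that the equivalence becomes true when the period condition is imposed along every direction, and we prove it in a few lines. Skew-symmetry and commutativity come together from a single first-order limit, and the remaining conditions come from one cancellation. The original necessity claim follows in full. We also determine exactly when the original sufficiency claim holds. In particular, it holds for standard RoPE and all its orthogonal conjugates.

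## 1 Introduction

RoPE [2] gives a Transformer access to position by rotating its queries and keys. It was designed for text and has since been carried over to images and other multi-axis inputs [3, 4]. Two properties are wanted of any such extension. *Relativity* asks that attention scores depend on positions only through their offset, and *reversibility* asks that different positions receive different rotations. The main theorem of Liu et al. [1, Theorem 1] asserts that these two properties are equivalent to four conditions on the generators and the range of positions.

The relativity half has several proofs. Liu et al. compute first and mixed second derivatives of an error function. ComRoPE [5] assumes skew-symmetry and obtains commutativity by comparing second-order Taylor expansions. STRING [6] is closest to our approach: it argues from the group law, in the more general setting of continuously differentiable encodings. The group law is also the starting point of [7] and [8, Appendix A.2]. For the reversibility half, the only argument we know for the conditions of [1] is the original one. It contains an invalid step, and its conclusion is false (Section 4.2).

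The theorem therefore cannot be proved exactly as printed. We instead prove an equivalence for the same class of generators, keeping three conditions unchanged and correcting the fourth (Section 3). The proof uses no second-order expansion, logarithm or diagonalization. Its idea is to approximate the generators by matrices that are visibly skew-symmetric and commuting. This is a variant of the textbook passage from a matrix group to its Lie algebra [9], arranged so that one limit gives both properties. Sections 4 and 5 are not needed for the proof. They show why the correction is unavoidable and when it can be dropped.

## 2 Preliminaries

### 2.1 Matrix Exponential and Periods

We write $\mathfrak{so}(d)$ for the real skew-symmetric $d\times d$ matrices, and $[X,Y]=XY-YX$. Besides continuity of the exponential, the main proof uses three standard consequences of its power series [9, Chapter 2]:

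$$\exp(X)^\top=\exp(X^\top),\tag{1}$$

$$[X,Y]=0\ \Longrightarrow\ \exp(X)\exp(Y)=\exp(X+Y),\tag{2}$$

$$\exp(tX)=I+tX+O(t^2)\qquad(t\to0).\tag{3}$$

A nonzero matrix $X$ is *periodic* if $\exp(tX)=I$ for some $t>0$, and *aperiodic* otherwise. By (3), such $t$ are bounded away from $0$. By continuity there is then a least one, the *minimal period* of $X$.

### 2.2 The Form of RoPE and Its Two Properties

Given arbitrary generators $B_1,\dots,B_N\in\mathbb R^{d\times d}$, put

$$B(x)=\sum_{i=1}^N x_iB_i,\qquad R_x=\exp B(x)\qquad(x\in\mathbb R^N).$$

Thus $B_i=B(e_i)$, where $e_i$ is the $i$-th coordinate vector. As in [1], *relativity* is the identity

$$R_u^\top R_v=R_{v-u}\qquad\text{for all }u,v\in\mathbb R^N.\tag{4}$$

Two distinct positions $u,v$ *collide* if $R_u=R_v$. *Reversibility* on a set of positions $D\subseteq\mathbb R^N$ means that no two points of $D$ collide. We call $R$ *valid on $D$* if it has both properties.

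In [1], $D$ is a box whose sides may be unbounded. We allow any convex set with nonempty interior.

## 3 Characterization of Valid RoPE

**Theorem 1.** *Let $B_1,\dots,B_N\in\mathbb R^{d\times d}$, and let $D\subseteq\mathbb R^N$ be convex with nonempty interior. Then $R$ is valid on $D$ exactly when the following hold.*

- **Condition 1.** *Every $B_i$ lies in $\mathfrak{so}(d)$.*
- **Condition 2.** *$[B_i,B_j]=0$ for all $i,j$.*
- **Condition 3.** *$B_1,\dots,B_N$ are linearly independent.*
- **Condition 4′.** *If $B(w)$ is periodic with minimal period $T(w)$, and both $u$ and $u+tw$ lie in $D$, then $|t|<T(w)$.*

*Conditions 1 and 2 alone are equivalent to relativity.*

Conditions 1–3 are those of [1]. Their **Condition 4** confines $x_i$ to one minimal period $T_i$ when $B_i$ is periodic, and leaves $x_i$ free otherwise. On a box, this is Condition 4′ for the directions $w=e_1,\dots,e_N$ only. Theorem 1 therefore contains the whole necessity claim of [1].

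*Proof.*

#### Conditions 1 and 2

**Sufficiency.** As in [1], identities (1) and (2) give $R_u^\top R_v=\exp(-B(u))\exp(B(v))=R_{v-u}$.

**Necessity.** Setting $v=0$ in (4) gives $R_u^\top=R_{-u}$. Hence

$$R_uR_v=R_{-u}^\top R_v=R_{u+v},\tag{5}$$

which is symmetric in $u$ and $v$. For each $t\ne0$, the matrices

$$\frac{R_{te_i}-R_{-te_i}}{2t},\qquad i=1,\dots,N,$$

are therefore skew-symmetric and commute with one another. The same holds for their limits as $t\to0$, which by (3) are $B_1,\dots,B_N$.

#### Conditions 3 and 4′

We may now assume relativity. Cancelling the invertible matrix $R_u$ in (5) gives

$$R_{u+w}=R_u\iff \exp B(w)=I.\tag{6}$$

**Sufficiency.** Suppose that $u,u+w\in D$ collide. Then $B(w)\neq0$ by Condition 3, so by (6) it is periodic with $T(w)\le1$. This contradicts Condition 4′ at $t=1$.

**Necessity.** If Condition 3 fails, then $B(w)=0$ for some $w\ne0$. An interior point $u$ of $D$ then collides with $u+\varepsilon w\in D$ for small $\varepsilon>0$.

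If Condition 4′ fails, then $D$ contains points $u$ and $u+tw$ with $t\ge T(w)$, after exchanging the two if needed. By convexity it contains $u+T(w)w$, which collides with $u$ by (6). ∎

The periods in Condition 4′ can be read off from eigenvalues. A nonzero $X\in\mathfrak{so}(d)$ is unitarily diagonalizable, with eigenvalues $\sqrt{-1}\,\lambda_k$ for real $\lambda_k$. So $\exp(tX)=I$ exactly when every $t\lambda_k$ lies in $2\pi\mathbb Z$. Hence $X$ is periodic exactly when the $\lambda_k$ are integer multiples of a common $\gamma>0$, and its minimal period is $2\pi/\gamma$ for the largest such $\gamma$.

In particular, $T(w)\ge2\pi/\|B(w)\|$ in the operator norm. Under Conditions 1–3, Condition 4′ therefore holds whenever $\|B(v-u)\|<2\pi$ for all $u,v\in D$. This gives a local form of the theorem: *Conditions 1–3 hold if and only if $R$ is valid on some open ball.*

## 4 Revisiting 1D and 2D RoPE

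Let

$$J=\begin{bmatrix}0&-1\\1&0\end{bmatrix},$$

so that $\exp(\alpha J)$ is the planar rotation through the angle $\alpha$.

### 4.1 1D RoPE

For $N=1$ there is only one direction up to scaling, so Conditions 4 and 4′ coincide. The statement of [1] is then correct, and Section 3 proves it. For $B_1=\theta J$ with $\theta>0$, it gives the familiar range $[0,2\pi/\theta)$.

### 4.2 2D RoPE

For $\theta>0$, consider

$$B_1=\operatorname{diag}(\pi J,\ \theta J),\qquad B_2=\operatorname{diag}(\pi J,\ -\theta J).\tag{7}$$

These matrices satisfy Conditions 1–3, in the dimension $d=2N$ on which [1] focuses. However, $B_1+B_2=\operatorname{diag}(2\pi J,0)$ has exponential $I$. By (6),

$$R_{u+(1,1)}=R_u\qquad\text{for every }u\in\mathbb R^2.$$

This refutes the sufficiency of Conditions 1–4 in both cases of Condition 4.

- **Periodic generators.** Take $\theta=\pi/n$ with $n$ a positive integer. Then $T_1=T_2=2n$, so Condition 4 allows the box $[0,2n)^2$. In this box, $(0,0)$ collides with $(1,1)$.
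- **Aperiodic generators.** Take $\theta=1$. Both generators are aperiodic because $\pi$ is irrational. Condition 4 allows all of $\mathbb R^2$, and the same collision occurs.

Adding generators that rotate further coordinate planes extends the example to every $N\ge2$.

### 4.3 Discussion of the Period Condition

The sufficiency argument in [1] passes from $\prod_i\exp(\Delta_iB_i)=I$ to the conclusion that each factor is $I$. In (7), the factors $\exp(B_1)$ and $\exp(B_2)$ are mutually inverse, and neither is $I$.

Translating the box or removing its boundary does not help, since the collision occurs at every $u$. Nor does shrinking it by a fixed factor. Indeed, take $\theta=\pi/n$ and multiply both generators by $2n$. Both minimal periods become $1$, while collisions occur at the arbitrarily small offset $(\frac1{2n},\frac1{2n})$. Thus no box whose positive side lengths depend only on $T_1$ and $T_2$ can guarantee reversibility.

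## 5 N-dimensional RoPE on the Period Box

Throughout this section, assume Conditions 1–3. Let $P$ be the box prescribed in [1], whose $i$-th side is $[0,T_i)$ if $B_i$ is periodic and $\mathbb R$ otherwise. We determine when $R$ is valid on $P$.

We use the real normal form for commuting skew-symmetric matrices [10, Section 2.5], which was applied to RoPE in [6, 11]. With $m=\lfloor d/2\rfloor$, there are an orthogonal matrix $Q$ and a frequency matrix $\Omega\in\mathbb R^{m\times N}$ such that

$$Q^\top B_iQ=\operatorname{diag}(\Omega_{1i}J,\dots,\Omega_{mi}J)\qquad\text{for all }i,$$

with one extra zero diagonal entry when $d$ is odd. Condition 3 says that $\Omega$ has rank $N$, and

$$\Lambda:=\{x:R_x=I\}=\{x:\Omega x\in2\pi\mathbb Z^m\}.\tag{8}$$

This phase equation and the rank condition also appear in nD-RoPE [12].

**Theorem 2.** *$R$ is valid on $P$ if and only if $R_x=I$ implies $\exp(x_iB_i)=I$ for every $i$.*

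**Theorem 3.** *If $B_iB_j=0$ for all $i\ne j$, then $R$ is valid on $P$.*

**Theorem 4.** *If every $B_i$ is periodic, then $M=\frac1{2\pi}\Omega\operatorname{diag}(T_1,\dots,T_N)$ is an integer matrix, and $R$ is exactly $g$-to-one on $P$, where $g$ is the greatest common divisor of the $N\times N$ minors of $M$. If some $B_i$ is aperiodic and $\lfloor d/2\rfloor=N$, then $R$ is not valid on $P$.*

The hypothesis of Theorem 3 holds when different axes rotate mutually orthogonal planes, with any number of frequencies per axis. It is also preserved by orthogonal conjugation. Standard RoPE and its Cayley and Householder conjugates in [1] are therefore valid on $P$.

*Proof of Theorem 2.* Let $\Lambda_0=\{x:\exp(x_iB_i)=I\text{ for all }i\}$. By (5), $\Lambda_0\subseteq\Lambda$ are subgroups of $\mathbb R^N$. Division with remainder shows that $\Lambda_0$ is generated by the vectors $T_ie_i$ with $B_i$ periodic. So $P$ contains exactly one point of each coset of $\Lambda_0$.

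By (6), the positions with encoding $R_u$ form the set $u+\Lambda$, which is a union of $[\Lambda:\Lambda_0]$ such cosets. Hence

$$R\text{ takes each of its values exactly }[\Lambda:\Lambda_0]\text{ times on }P.\tag{9}$$

In particular, $R$ is injective on $P$ if and only if $\Lambda=\Lambda_0$. ∎

*Proof of Theorem 3.* Put $E_i=\exp(x_iB_i)-I$. All mixed terms in the exponential series of $B(x)$ vanish, so $R_x-I=\sum_jE_j$. Both $E_i$ and $E_i^\top$ are power series in $B_i$ without constant term, so $E_i^\top E_j=0$ for $i\ne j$. If $R_x=I$, then

$$0=E_i^\top\sum_jE_j=E_i^\top E_i,$$

and so $E_i=0$ for every $i$. Theorem 2 now applies. ∎

*Proof of Theorem 4.*

**Case 1: every generator is periodic.** Since $T_ie_i\in\Lambda$, equation (8) shows that $M$ has integer entries. In the coordinates $y_i=x_i/T_i$, we have $\Lambda_0=\mathbb Z^N$ and $\Lambda=\{y:My\in\mathbb Z^m\}$.

The Smith normal form [13, Chapter II] writes the rank-$N$ matrix $M$ as $USV$. Here $U$ and $V$ are integer matrices of determinant $\pm1$, and $S$ is an $m\times N$ diagonal matrix whose diagonal entries $s_1,\dots,s_N$ are positive integers with product $g$. In the coordinates $z=Vy$, we get $\Lambda_0=\mathbb Z^N$ and $\Lambda=\prod_i s_i^{-1}\mathbb Z$. The index in (9) is therefore $g$.

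**Case 2: $B_i$ is aperiodic and $m=N$.** Now $\Omega$ is invertible, so $\Lambda=2\pi\Omega^{-1}\mathbb Z^N$ spans $\mathbb R^N$. But $\Lambda_0$ lies in the hyperplane $x_i=0$. Hence $\Lambda\neq\Lambda_0$, and (9) gives a collision in $P$. ∎

For example, the generators (7) with $\theta=\pi/n$ give

$$M=\begin{bmatrix}n&n\\1&-1\end{bmatrix},$$

so each encoding is shared by exactly $2n$ points of $P$.

## 6 Conclusion and Limitations

The characterization of valid RoPE follows from the group law (5), one limit and one cancellation. This proves the relativity equivalence and the necessity claim of [1] in full. The sufficiency claim is false as printed. It becomes true with Condition 4′, and Theorem 2 identifies exactly the generators for which no correction is needed.

Our tools are classical, and for relativity the saving over the textbook argument is modest: one limit replaces separate differentiations for the two conditions. As in [1], the necessity of the reversibility conditions concerns a continuum of positions, and it can fail on a grid. For instance, the dependent periodic generators $2\pi\sqrt2\,J$ and $2\pi\sqrt3\,J$ give an injective encoding of $\mathbb Z^2$. For an arbitrary set $D$, the exact test under Conditions 1 and 2 is given by (6) and (8): no two distinct $u,v\in D$ may satisfy $\Omega(v-u)\in2\pi\mathbb Z^m$. Finally, we treat only exact collisions, and not near-collisions at finite precision.
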